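# A QUANTITATIVE PHASE RULE FOR PERTURBED LIPSCHITZ FAMILIES OF CONSTRAINED MINIMAX PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study a family of discrete minimax problems indexed by $u\in[0,1]^k$:

$$(\mathrm I_u)\quad\begin{cases}\text{Minimize } \varphi(x,u)=\max\limits_{i\in[0:N]}f_i(x,u),\\ \text{subject to } F(x)\in K \text{ and } x\in C.\end{cases}$$

Here $F$ is a continuous map between real Banach spaces $X$ and $Y$, the sets $K\subset Y$ and $C\subset X$ are closed, and the feasible set $M$ is non-empty. The functionals $f_i$ are continuous in $x$ and Lipschitz in $u$, uniformly for $x\in M$, and $\varphi$ is bounded below on $M\times[0,1]^k$.

For a single problem, the sufficient conditions of Luu [1] yield linear or quadratic growth at a solution. Nearby $\varepsilon$-solutions then lie in one ball of radius $O(\varepsilon)$ or $O(\varepsilon^{1/2})$. How restrictive is such behaviour? In finite dimensions, quadratic growth is generic for smooth or semialgebraic data [2], [3]. In Banach spaces, the variational principles [4], [5], [6] produce a strong minimum by a small perturbation, with linear growth in the case of [4]. For a family one ball is not enough, because distant solutions must tie at some parameter values. We ask what can be achieved for *all* members of a family at once.

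Several partial answers are known. Generic smooth finite-dimensional problems with one parameter are classified in [7], and constraint systems with up to four parameters in [8]. The parametric variational principles [9], [10], [11] treat every parameter value, but assume convexity. Without convexity, well-posedness for generic parameter values is obtained in [12]. The closest result is that of Bernard and Contreras [13]. For a $k$-dimensional convex family of linear problems on a compact convex set, a generic perturbation leaves at most $k+1$ affinely independent solutions at every parameter value. This is a form of the Gibbs phase rule. It uses compactness and gives no rate for approximate solutions.

We prove a quantitative phase rule that needs no convexity or differentiability of the data, and no regularity of the constraints. Let $\mathcal H_1$ denote the bounded Lipschitz functions on $X$. For $1<p\le2$, let $\mathcal H_p$ consist of those with a $(p-1)$-Hölder derivative. When $p>1$ we assume that $\mathcal H_p$ contains a bump function, as it does for $p=2$ in Hilbert space. After one function $h$ is added to all the $f_i$, the $\varepsilon$-solutions of *every* problem $(\mathrm I_u)$ are covered as follows, for all $\varepsilon$ below a threshold independent of $u$.

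| Perturbation | Number of balls | Radius |
|---|---|---|
| a suitable $h(x)$, arbitrarily small in $\mathcal H_p$ | any $r>k$ | $\varepsilon^\theta$, for any $\theta<\frac1p\left(1-\frac kr\right)$ |
| a suitable $h(x,u)$, arbitrarily small in $\mathcal H_p$ and in its Lipschitz constant in $u$ | $k+1$ | $\varepsilon^{1/p}$ times a power of $\log\frac1\varepsilon$ |
| almost every polynomial $h(x)$ of degree $\le m$, where $m>k$, $X=\mathbf R^n$ and $M$ is bounded | $m$ | $\varepsilon^\theta$, for any $\theta<\frac{m-k}{1+m(m+1)/2}$ |

For instance, in Hilbert space one small $C^{1,1}$ perturbation makes every member solvable with at most $k+1$ solutions, and the critical exponent for $k+1$ balls is $1/(2k+2)$.

The three rows are proved in Sections 2, 3 and 4. Section 3 also treats feasible sets that move with $u$ in a Lipschitz way. Section 5 shows that, for $k\ge1$, the number $k+1$ and the exponents of the first two rows are best possible within the class of Lipschitz families. The same holds for the third row when $m\le 2k+1$, and further balls bring no gain there. We do not decide whether the critical exponents themselves are attained.

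## 2. PERTURBATIONS INDEPENDENT OF THE PARAMETER

Put $\|h\|_1=\sup|h|+\operatorname{Lip}h$ and, for $1<p\le2$,

$$\|h\|_p=\|h\|_1+\sup_{x\ne y}\frac{\|h'(x)-h'(y)\|}{\|x-y\|^{p-1}}.$$

With these norms the $\mathcal H_p$ are Banach spaces. In Sections 2 and 3 we fix $p\in[1,2]$ and assume that there is $b\in\mathcal H_p$ with

$$0\le b\le1,\qquad b(0)=1,\qquad b(x)=0\ \text{ for }\|x\|\ge1. \tag{2.1}$$

For $p=1$ take $b(x)=\max(0,1-\|x\|)$. In that case only distances are used, and $X$ may be any complete metric space. Condition (2.1) holds with $p=\min(q,2)$ in $L^q$, $1<q<\infty$, and with some $p>1$ in every superreflexive space [14].

We work with a general family $g:M\times U\to\mathbf R$, where $M\subset X$ is non-empty and $U$ is a metric space. We write $g_u=g(\cdot,u)$ and assume:

**(H)** The function $g$ is bounded below, and $|g(x,u)-g(x,v)|\le L\operatorname{dist}(u,v)$ for all $x,u,v$. For $0<\varepsilon\le1$, the space $U$ has an $\varepsilon$-net of at most $A\varepsilon^{-d}$ points.

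Here $d\ge0$ is real. Problem $(\mathrm I_u)$ corresponds to $g=\varphi$ and $d=k$. The letter $c$ denotes positive constants that may change from line to line.

DEFINITION. For $f:M\to\mathbf R$ bounded below, let

$$S_\varepsilon(f)=\{x\in M\mid f(x)\le\inf f+\varepsilon\}.$$

We say that $f$ has an *$(r,t,\varepsilon)$-tie* if $S_\varepsilon(f)$ contains $r+1$ points whose mutual distances are at least $t$.

If there is no such tie, a maximal $t$-separated subset shows that $S_\varepsilon(f)$ is covered by $r$ balls of radius $t$. We shall often use the implication

$$\sup|f-\tilde f|\le a\quad\Longrightarrow\quad S_\varepsilon(f)\subset S_{\varepsilon+2a}(\tilde f). \tag{2.2}$$

THEOREM 2.1. *Assume (2.1) and (H). For every $\delta>0$ there is $h\in\mathcal H_p$ with $\|h\|_p<\delta$ such that the following holds for all integers $r\ge1$ and all $\theta\in(0,1/p)$.*

*a) If $d<r(1-p\theta)$, there is $\varepsilon_0>0$ such that, for all $u\in U$ and $0<\varepsilon\le\varepsilon_0$,*

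$$S_\varepsilon(g_u+h)\ \text{ is covered by } r \text{ balls of radius } \varepsilon^\theta. \tag{2.3}$$

*b) If $d\ge r(1-p\theta)$, then (2.3) holds for $0<\varepsilon\le\varepsilon_0(u)$, with $\varepsilon_0(u)>0$, whenever $u$ lies outside a set of Hausdorff dimension at most $d-r(1-p\theta)$.*

Ties will be broken by random shifts, as in the isolation lemma [15]. The following estimate is known from work on graph decompositions [16], [17]. We include its proof.

LEMMA 2.1. *Let $m_1,\dots,m_n$ be real numbers, and let $\xi_1,\dots,\xi_n$ be independent exponential random variables of mean $\sigma$. The probability that at least $r+1$ of the numbers $m_l-\xi_l$ lie within $\varepsilon$ of their minimum is at most $(\varepsilon/\sigma)^r$.*

*Proof.* We may assume $n>r$. The numbers $y_l=\xi_l-m_l$ are almost surely distinct. Fix a set $I$ of $r$ indices, condition on $(y_l)_{l\notin I}$, and put $y=\max_{l\notin I}y_l$. The set $I$ indexes the $r$ largest numbers exactly when $y_l>y$ for all $l\in I$. Given this event, the $y_l$ with $l\in I$ remain independent. Each is at most $y+\varepsilon$ with probability at most $1-e^{-\varepsilon/\sigma}\le\varepsilon/\sigma$. The events belonging to different sets $I$ partition the probability space, and the bound follows. ∎

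LEMMA 2.2. *Let $a_1,\dots,a_n\in M$, $0<t\le1$, $0<16\varepsilon\le\eta$ and $\beta>0$. There is a random element $h$ of $\mathcal H_p$, taking finitely many values, with the following two properties. First,*

$$\sup|h|\le2\eta,\qquad \|h\|_p\le c\,\frac{\eta}{t^p}\cdot\frac\eta\varepsilon\log(n+1), \tag{2.4}$$

*where $c$ depends only on $b$ and $p$. Second, if $f:M\to\mathbf R$ is bounded below and some $a_l$ belongs to $S_{\eta/4}(f)$, then for every $r\ge1$,*

$$\mathbf P\{f+h\text{ has an }(r,2t,\varepsilon)\text{-tie}\}\le(6\beta\varepsilon/\eta)^r+ne^{-\beta}. \tag{2.5}$$

*Proof.* Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $\eta/(2\beta)$. Let $\tilde\xi_l$ be $\min(\xi_l,\eta/2)$ rounded down to a multiple of $\varepsilon$. Put

$$\psi_l(x)=\eta\Big(\frac12-b\Big(\frac{x-a_l}t\Big)\Big),\qquad \tau=\frac{\varepsilon}{\log(n+1)},\qquad h=-\tau\log\sum_{l=1}^n\exp\Big(-\frac{\psi_l-\tilde\xi_l}{\tau}\Big).$$

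Then

$$\min_l(\psi_l-\tilde\xi_l)-\varepsilon\le h\le\min_l(\psi_l-\tilde\xi_l). \tag{2.6}$$

Hence $\sup|h|\le2\eta$. Also $\operatorname{Lip}h\le\max_l\operatorname{Lip}\psi_l\le c\eta/t$.

If $p>1$, then $h'=\sum_l\pi_l\psi_l'$, where the weights $\pi_l$ are proportional to $\exp(-(\psi_l-\tilde\xi_l)/\tau)$ and have sum $1$. Differentiating the weights gives

$$\sum_l|\pi_l(x)-\pi_l(y)|\le2\min\Big(1,\frac{c\eta\|x-y\|}{t\tau}\Big)\le2\Big(\frac{c\eta\|x-y\|}{t\tau}\Big)^{p-1}.$$

So the Hölder constant of $h'$ is at most $c\eta t^{-p}\big(1+(\eta/\tau)^{p-1}\big)$. Since $\eta/\tau\ge1$, we obtain (2.4).

Outside an event of probability at most $ne^{-\beta}$, all $\xi_l$ are at most $\eta/2$. Assume this, and put $h^0=\min_l(\psi_l-\xi_l)$. By (2.6), $\sup|h-h^0|\le\varepsilon$. Thus an $(r,2t,\varepsilon)$-tie of $f+h$ is an $(r,2t,3\varepsilon)$-tie of $f+h^0$. With $m_l=\inf_M(f+\psi_l)$, the hypothesis on $f$ gives

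$$\inf(f+h^0)=\min_l(m_l-\xi_l)\le\inf f-\eta/4.$$

Take $x\in S_{3\varepsilon}(f+h^0)$ and an index $l$ with $h^0(x)=\psi_l(x)-\xi_l$. Then $m_l-\xi_l\le f(x)+h^0(x)$, so $m_l-\xi_l$ is within $3\varepsilon$ of the minimum. Moreover $h^0(x)\le3\varepsilon-\eta/4<0$, which forces $\|x-a_l\|<t$. The $r+1$ points of the tie therefore have different indices, and Lemma 2.1 yields (2.5). ∎

We shall apply this lemma at successively finer scales. A tie of the final function must have survived at every intermediate scale, so the probabilities (2.5) multiply.

*Proof of Theorem 2.1.* After rescaling the metric of $U$, we may take $L=1$. Put

$$\eta_j=e^{-j^2},\qquad t_j=e^{-(j^2-3j)/p},$$

and fix an $(\eta_j/16)$-net $U_j$ of $U$ with $n_j\le c\eta_j^{-d}$ points. We construct random functions $h_j$ for $j\ge j_0$, where $j_0\ge3$ is large.

Suppose that $h_{j_0},\dots,h_{j-1}$ have been drawn, and set

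$$g^j_u=g_u+h_{j_0}+\dots+h_{j-1}.$$

For each $v\in U_j$ choose $a_v\in S_{\eta_j/8}(g^j_v)$. By (2.2), for *every* $u\in U$ one of these points lies in $S_{\eta_j/4}(g^j_u)$. Draw $h_j$ by Lemma 2.2, using these points, fresh random variables, and

$$\eta=\eta_j,\qquad \varepsilon=9\eta_{j+1},\qquad t=t_j,\qquad \beta=j^3.$$

There are finitely many possible histories at each stage, so the choices raise no question of measurability.

By (2.4), $\|h_j\|_p\le cj^2e^{-j}$. If $j_0$ is large, then $h=\sum_{j\ge j_0}h_j$ satisfies $\|h\|_p<\delta$ for every outcome. Furthermore,

$$\sup|g_u+h-g_u^{j+1}|\le2\sum_{i>j}\eta_i\le3\eta_{j+1}. \tag{2.7}$$

Fix $r$. Let $E_j(v)$ be the event that $g_v^{j+1}$ has an $(r,2t_j,9\eta_{j+1})$-tie. By (2.5), for all large $j$, all $v$ and every history,

$$\mathbf P\big(E_j(v)\mid h_{j_0},\dots,h_{j-1}\big)\le\Big(\frac{54j^3\eta_{j+1}}{\eta_j}\Big)^r+n_je^{-j^3}\le\Big(\frac{j^4\eta_{j+1}}{\eta_j}\Big)^r. \tag{2.8}$$

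Fix a rational $\kappa\in(0,1)$. For large $m$ put $i(m)=\lceil\kappa m\rceil$ and

$$Z_m=\{v\in U_m\mid E_j(v)\text{ occurs for all } i(m)\le j<m\}.$$

Successive conditioning in (2.8) gives

$$\mathbf E|Z_m|\le n_m\,m^{4rm}\big(\eta_m/\eta_{i(m)}\big)^r\le\exp(\gamma m^2+cm\log m),\qquad \gamma=d-r(1-\kappa^2).$$

The probability that $|Z_m|$ exceeds $m^2$ times this bound is at most $m^{-2}$. By the Borel–Cantelli lemma, almost surely

$$|Z_m|\le\exp(\gamma m^2+cm\log m)\quad\text{for all large } m. \tag{2.9}$$

We fix one outcome for which (2.9) holds for all pairs $(r,\kappa)$, of which there are countably many.

Now let $r$ and $\theta$ be given, and take $\kappa$ with $p\theta<\kappa^2<1$. Suppose that (2.3) fails for some $u$ and some $\varepsilon\in(\eta_{m+1},\eta_m]$. If $m$ is large, independently of $u$, then $\varepsilon^\theta\ge2t_{i(m)}$. So $g_u+h$ has an $(r,2t_{i(m)},\eta_m)$-tie. Choose $v\in U_m$ within $\eta_m/16$ of $u$. For $i(m)\le j<m$, (2.7) gives

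$$\sup|g_u+h-g_v^{j+1}|\le4\eta_{j+1}.$$

Since $t_j\le t_{i(m)}$ and $\eta_m\le\eta_{j+1}$, (2.2) shows that $E_j(v)$ occurs. Hence $v\in Z_m$.

In case a) we can choose $\kappa$ so that $\gamma<0$. Then $Z_m$ is empty for large $m$, which proves a).

In case b), suppose that (2.3) fails at $u$ for arbitrarily small $\varepsilon$. Then $u$ is within $\eta_m$ of $Z_m$ for infinitely many $m$. By (2.9), $\sum_m|Z_m|\eta_m^s<\infty$ for every $s>\gamma$. These $u$ therefore form a set of Hausdorff dimension at most $\gamma$. Letting $\kappa^2$ decrease to $p\theta$ proves b). ∎

The first consequence is qualitative. When $U$ is a single point, part a) is the principle of Deville, Godefroy and Zizler [6] for the space $\mathcal H_p$.

COROLLARY 2.1. *Assume (2.1) and (H), and let the sublevel sets of each $g_u$ be closed in $X$.*

*a) For the function $h$ of Theorem 2.1, and also for all $h$ in a dense $G_\delta$ subset of $\mathcal H_p$, every $g_u+h$ has at least one and at most $\lfloor d\rfloor+1$ minimizers. Every minimizing sequence has a subsequence converging to one of them.*

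*b) For the function $h$ of Theorem 2.1 and $1\le r\le d$, the parameters with more than $r$ minimizers form a set of Hausdorff dimension at most $d-r$.*

*Proof.* Put $r_0=\lfloor d\rfloor+1$. Let $O_n$ be the set of $h$ for which there is $\varepsilon>0$ such that no $g_u+h$ has an $(r_0,1/n,\varepsilon)$-tie. It is open by (2.2). It is dense by Theorem 2.1, applied to $g+h_1$ for arbitrary $h_1\in\mathcal H_p$. It also contains the function of Theorem 2.1.

Let $h\in\bigcap_nO_n$. Then $g_u+h$ has at most $r_0$ minimizers, and every minimizing sequence is totally bounded. A cluster point belongs to all the closed sets $S_\varepsilon(g_u+h)$, so it is a minimizer. Part b) follows from Theorem 2.1 b) as $\theta\to0$. ∎

For the minimax problem we obtain growth estimates, to be compared with those of order $1$ and $2$ in [1].

COROLLARY 2.2. *Assume (2.1), and let $k\ge1$ and $\delta>0$. There is $h\in\mathcal H_p$ with $\|h\|_p<\delta$ such that the problems $(\mathrm I_u)$, with $f_i+h$ in place of $f_i$, have the following properties. We write $\Phi_u=\varphi(\cdot,u)+h$, and $\alpha>p$ is arbitrary.*

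*a) Every problem has between $1$ and $k+1$ solutions. In particular, each solution is a strict local minimum.*

*b) There are an integer $r$ and numbers $\gamma,\rho_0>0$ with this property. For every $u$, every solution $\bar x$ and every $0<\rho\le\rho_0$, the inequality*

$$\Phi_u(x)\ge\Phi_u(\bar x)+2^{-\alpha}\|x-\bar x\|^\alpha \tag{2.10}$$

*holds at all feasible $x$ with $\|x-\bar x\|\le\rho$, except within $r$ balls of radius $\rho^{1+\gamma}$.*

*c) For $u$ outside a set of Hausdorff dimension at most $k-1+p/\alpha$, the solution $\bar x$ is unique and (2.10) holds at all feasible points near $\bar x$.*

*Proof.* Apply Theorem 2.1 to $g=\varphi$. Part a) follows from Corollary 2.1.

For b), choose $\theta\in(1/\alpha,1/p)$ and $r>k/(1-p\theta)$, and put $\gamma=\alpha\theta-1$. The points in question that violate (2.10) lie in $S_{\rho^\alpha}(\Phi_u)$, to which (2.3) applies.

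For c), use Theorem 2.1 b) with $r=1$ and $\theta=1/\alpha$. For small $\varepsilon$, the set $S_\varepsilon(\Phi_u)$ contains $\bar x$ and has diameter at most $2\varepsilon^{1/\alpha}$. This gives uniqueness and (2.10). ∎

## 3. PERTURBATIONS DEPENDING ON THE PARAMETER

If the perturbation may vary slowly with $u$, the factor $1-k/r$ disappears from the exponent. We give $[0,1]^k$ the maximum norm.

THEOREM 3.1. *Assume (2.1) and (H) with $U=[0,1]^k$. For every $\delta>0$ there are $h:X\times U\to\mathbf R$ and $\varepsilon_0>0$ such that*

$$\|h(\cdot,u)\|_p<\delta,\qquad |h(x,u)-h(x,v)|\le\delta|u-v|,$$

*and, for all $u\in U$ and $0<\varepsilon\le\varepsilon_0$, the set $S_\varepsilon(g_u+h(\cdot,u))$ is covered by $k+1$ balls of radius $\varepsilon^{1/p}\log^{4B}(1/\varepsilon)$. The integer $B$ depends only on $k$.*

*Proof.* We may assume $\delta\le1$. Put $s=2^k$, and define

$$q_0=2,\qquad q_{i+1}=(k+1)(q_i+1)+2,\qquad B=q_s.$$

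For $j\ge j_0$, with $j_0\ge18$ large, put

$$R_j=((j-1)!)^{-B},\qquad \eta_{j,i}=R_jj^{-q_i},\qquad t_j=(R_jj^B)^{1/p}\le1.$$

Note that $\eta_{j,s}=R_{j+1}$. Divide $U$ into closed cubes of side $R_j$. Colour them with $0,\dots,s-1$ according to the parities of their integer coordinates. Different cubes of one colour are at distance at least $R_j$.

We treat the pairs $(j,i)$, $0\le i<s$, in lexicographic order and add one function $h_{j,i}$ at each step. Let $G$ be the family reached before step $(j,i)$. By (3.2) below, it is $(L+1)$-Lipschitz in $u$.

Let $Q$ be a cube of colour $i$, and put $\eta=\eta_{j,i}$ and $\varepsilon'=j\eta_{j,i+1}$. Take a net of $Q$ of mesh $\eta/(16(L+1))$ with $n\le cj^{kq_i}$ points. For each point $v$ of the net, choose a point of $S_{\eta/8}(G_v)$. Apply Lemma 2.2 to these points, with $\eta$, $\varepsilon'$, $t_j$ and $\beta=j$. Then (2.5) is valid for $f=G_u$ whenever $u\in Q$.

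Take a second net of $Q$, of mesh $\varepsilon'/(4(L+1))$, with at most $cj^{k(q_{i+1}-1)}$ points. The probability of a $(k+1,2t_j,\varepsilon')$-tie at some point of this net is at most

$$cj^{k(q_{i+1}-1)}\Big[\big(6j^{2+q_i-q_{i+1}}\big)^{k+1}+cj^{kq_i}e^{-j}\Big]\le\frac cj<1.$$

By (2.2), some value $h_Q$ of the random function therefore satisfies:

$$G_u+h_Q\ \text{ has no }(k+1,2t_j,\varepsilon'/2)\text{-tie, for any }u\in Q. \tag{3.1}$$

By (2.4), $\sup|h_Q|\le2\eta_{j,i}$ and $\|h_Q\|_p\le cj^{-2}$. Define

$$h_{j,i}(x,u)=\sum_{Q\text{ of colour }i}\max\Big(0,\,1-\frac{2\operatorname{dist}(u,Q)}{R_j}\Big)h_Q(x).$$

At each $u$ at most one term is non-zero, and $h_{j,i}(\cdot,u)=h_Q$ for $u\in Q$. Thus

$$\|h_{j,i}(\cdot,u)\|_p\le cj^{-2},\qquad |h_{j,i}(x,u)-h_{j,i}(x,v)|\le8j^{-2}|u-v|. \tag{3.2}$$

The constants do not depend on $j_0$. For large $j_0$ the induction therefore continues, and $h=\sum h_{j,i}$ satisfies the required bounds.

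Fix $u$ and $j$, and let $i$ be the colour of a cube of side $R_j$ containing $u$. The amplitudes $\eta$ at least halve from one step to the next. So the terms added after step $(j,i)$ have a sum of absolute value at most $4\eta_{j,i+1}$. Since

$$R_{j+1}+8\eta_{j,i+1}\le9\eta_{j,i+1}\le\varepsilon'/2,$$

(2.2) and (3.1) show that $g_u+h(\cdot,u)$ has no $(k+1,2t_j,R_{j+1})$-tie.

Finally, let $R_{j+2}<\varepsilon\le R_{j+1}$. Then $t_j^p\le\varepsilon(j+1)^{3B}$, and $j+1\le\log(1/\varepsilon)$ for large $j$. Hence $2t_j\le\varepsilon^{1/p}\log^{4B}(1/\varepsilon)$. ∎

The constraints may also depend on the parameter. Consider

$$(\mathrm{II}_u)\quad\begin{cases}\text{Minimize }\varphi(x,u),\\ \text{subject to } x\in M_u=\{x\in C\mid F(x,u)\in K\}.\end{cases}$$

COROLLARY 3.1. *Assume (2.1). Let the sets $M_u$, $u\in[0,1]^k$, be closed, non-empty and Lipschitz in $u$ for the Hausdorff distance. Let the $f_i$ be Lipschitz on $X\times[0,1]^k$, and let $\varphi$ be bounded below on the feasible pairs. Then the conclusions of Theorem 2.1 (with $d=k$), Corollary 2.2 and Theorem 3.1 hold for the solutions and $\varepsilon$-solutions of $(\mathrm{II}_u)$.*

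*Proof.* Let $L_1$ be a Lipschitz constant of $\varphi$ in $x$. The family

$$g(x,u)=\varphi(x,u)+(L_1+2)\operatorname{dist}(x,M_u)$$

satisfies (H) with $M=X$. If $h$ is $1$-Lipschitz in $x$, then

$$g_u+h\ge\inf_{M_u}\big(\varphi(\cdot,u)+h\big)+\operatorname{dist}(\cdot,M_u).$$

Hence $g_u+h$ has the same infimum and the same minimizers as the perturbed problem $(\mathrm{II}_u)$, and $S_\varepsilon(g_u+h)$ contains all its $\varepsilon$-solutions. The previous proofs now apply. ∎

*Remark.* The sets $M_u$ are Lipschitz in $u$ if $F$ is uniformly Lipschitz in $u$ and $\operatorname{dist}(x,M_u)\le c\operatorname{dist}(F(x,u),K)$ for all $x\in C$ and all $u$. This is a global form of the error bound that the regularity condition used in [1] provides locally.

## 4. CASE $X=\mathbf R^n$ AND POLYNOMIAL PERTURBATIONS

The perturbations above were adapted to the family. In finite dimensions almost every polynomial will do, at the price of an exponent that is in general smaller.

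THEOREM 4.1. *Assume (H), with $M\subset\mathbf R^n$ bounded. Let $m>d$ be an integer, and put $T=m(m+1)/2$. Lebesgue almost every polynomial $h$ of degree at most $m$ has the following property. For each*

$$0<\theta<\frac{m-d}{1+T}$$

*there is $\varepsilon_0>0$ such that, for all $u\in U$ and $0<\varepsilon\le\varepsilon_0$, the set $S_\varepsilon(g_u+h)$ is covered by $m$ balls of radius $\varepsilon^\theta$.*

*Remark.* For a single function and $m=1$, even the exponent $1/2$ is available, up to a constant factor in the radius. This follows from Alexandrov's theorem [18], applied to the optimal value as a concave function of the linear perturbation.

*Proof of Theorem 4.1.* Fix a closed ball $\mathcal B$ in the space of polynomials of degree at most $m$. We claim that for every $f:M\to\mathbf R$ bounded below, every $\varepsilon>0$ and $0<t\le1$,

$$\operatorname{meas}^*\{h\in\mathcal B\mid f+h\text{ has an }(m,t,\varepsilon)\text{-tie}\}\le c\,\varepsilon^mt^{-1-T}\log^m(2/t). \tag{4.1}$$

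Here $\operatorname{meas}^*$ is outer measure, and $c$ does not depend on $f$, $\varepsilon$ or $t$.

Choose $(n-1)T+1$ unit vectors, any $n$ of which are linearly independent. There is $\kappa\in(0,1]$ such that, for each $v\ne0$, at most $n-1$ of these vectors $e$ satisfy $|\langle e,v\rangle|<\kappa\|v\|$. The $m+1$ points of a tie form $T$ pairs. So for one of the vectors $e$, the values of $\langle e,\cdot\rangle$ at these points are at least $\kappa t$ apart.

Put $\tau=\kappa t/3$. These values lie in intervals $I_i=[z_i\tau,(z_i+1)\tau]$, $i=0,\dots,m$, where the $z_i$ are integers with $z_i-z_{i-1}\ge2$. Define

$$V_i(h)=\inf\{f(x)+h(x)\mid x\in M,\ \langle e,x\rangle\in I_i\}.$$

These functions are concave and Lipschitz, and the tie places $h$ in the closed set

$$D=\{h\mid |V_i(h)-V_0(h)|\le\varepsilon,\ i=1,\dots,m\}.$$

Fix $e$, the integers $z_i$ and a polynomial $h_0$. For $y\in\mathbf R^m$ put $P_y(s)=y_1s+\dots+y_ms^m$, and write $V_i(y)$ for $V_i(h_0+P_y(\langle e,\cdot\rangle))$. Consider the Lipschitz map

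$$\Psi(y)=\big(V_i(y)-V_0(y)\big)_{i=1}^m.$$

This map is injective. Indeed, $V_i(y')-V_i(y)$ lies between the minimum and the maximum of $P_{y'-y}$ on $I_i$, so it is a value of $P_{y'-y}$ on $I_i$. If $\Psi(y')=\Psi(y)$, then $P_{y'-y}$ takes the same value at $m+1$ distinct points. It is then constant, and $y'=y$.

Next we compute the Jacobian at a point $y$ where all $V_i$ are differentiable. Take a minimizing sequence for $V_i(y)$ along which $\langle e,x\rangle$ converges to some $s_i\in I_i$. Then $V_i(y')\le V_i(y)+P_{y'-y}(s_i)$ for all $y'$, so $\nabla V_i(y)=(s_i,\dots,s_i^m)$. Vandermonde's formula gives

$$|\det\Psi'(y)|=\prod_{i<j}(s_j-s_i)\ge\tau^T\prod_{i=1}^m(z_i-z_{i-1}-1).$$

By the area formula [18], the integral of $|\det\Psi'|$ over a measurable set equals the measure of its image under the injective Lipschitz map $\Psi$. Therefore

$$\operatorname{meas}\Psi^{-1}([-\varepsilon,\varepsilon]^m)\le(2\varepsilon)^m\tau^{-T}\prod_{i=1}^m(z_i-z_{i-1}-1)^{-1}.$$

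By Fubini's theorem, the same bound holds for $D\cap\mathcal B$, up to a constant factor. There are at most $c/t$ choices of $z_0$, and summation over each gap $z_i-z_{i-1}$ contributes at most $c\log(2/t)$. This proves (4.1).

Take $L=1$ and fix a $2^{-j}$-net of $U$ with at most $c2^{jd}$ points. Suppose that the covering fails for some $u$ and some $\varepsilon\in(2^{-j-1},2^{-j}]$. Then $g_v+h$ has an $(m,2^{-(j+1)\theta},3\cdot2^{-j})$-tie at some point $v$ of the net. By (4.1), the corresponding $h\in\mathcal B$ form a set of outer measure at most

$$c\,j^m\,2^{-j(m-d-\theta(1+T))}.$$

These numbers are summable. It remains to apply the Borel–Cantelli lemma, for rational $\theta$ and for a sequence of balls $\mathcal B$ exhausting the space. ∎

## 5. SHARPNESS OF THE BOUNDS

In this section $k\ge1$, $U=[0,1]^k$ and $X=\mathbf R$. The examples can be placed on a line in any non-zero Banach space.

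*The number $k+1$ cannot be lowered.* Take $M=\{0,1,\dots,k\}$, $g(0,u)=1/2$, and $g(i,u)=u_i$ for $i\ge1$. Let $h(x,u)$ be continuous in $u$, with $|h|\le1/4$. By Brouwer's theorem, the system $u_i=1/2+h(0,u)-h(i,u)$ has a solution in $U$. At that parameter all $k+1$ points are minimizers.

*The exponent $1/p$ in Theorem 3.1 cannot be raised.* Take $g(x,u)=x^2$ on $M=[-1,1]$. If $h\in\mathcal H_p$ and $\sup|h|<1/2$, the minimum of $x^2+h$ is interior. For small $\varepsilon$, the set $S_\varepsilon(x^2+h)$ then contains an interval of length $c\varepsilon^{1/p}$.

The exponents of Theorems 2.1 a) and 4.1 require a construction.

THEOREM 5.1. *Let $r>k\ge1$ and $M=[-1,1]$. Consider either of the following cases.*

*a) Let $1\le p\le2$ and $\vartheta=\frac1p(1-\frac kr)$. Call $h$ admissible if $h\in\mathcal H_p$ and $\sup|h|<1/2$.*

*b) Let $m=\min(r,2k+1)$ and $\vartheta=\frac{m-k}{1+m(m+1)/2}$. Call $h$ admissible if it is of class $C^\infty$, with $|h|<1/2$ and $|h''|<2$ on $M$.*

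*There is a continuous family $g$ on $M\times[0,1]^k$ satisfying (H) with the following property. For every admissible $h$ and every $\theta>\vartheta$, there are arbitrarily small $\varepsilon$ and parameters $u$ for which $S_\varepsilon(g_u+h)$ is not covered by $r$ balls of radius $\varepsilon^\theta$.*

We need a discrete version of the usual construction of space-filling maps. All norms in the lemma are maximum norms.

LEMMA 5.1. *Let $\Pi=\prod_{\nu=1}^r[-\ell_\nu,\ell_\nu]$ with $0<\ell_\nu\le1$, and let $0<\varepsilon\le1/2$. There is a $k$-Lipschitz map from a cube in $\mathbf R^k$ into $\Pi$ whose image is $\varepsilon$-dense in $\Pi$, where the side of the cube is at most*

$$c\log\frac1\varepsilon\cdot\max\Big\{\max_\nu\ell_\nu,\ \ \varepsilon\prod_\nu\max(1,\ell_\nu/\varepsilon)^{1/k}\Big\}. \tag{5.1}$$

*The constant $c$ depends only on $r$ and $k$.*

*Proof.* Let $n_\nu\ge0$ be the least integer with $2^{n_\nu}\varepsilon\ge2\ell_\nu$. Consider the vectors $2^a\varepsilon e_\nu$ with $0\le a<n_\nu$, where the $e_\nu$ are the coordinate vectors. There are at most $c\log(1/\varepsilon)$ of them. Every point of $\Pi$ is within $\varepsilon$ of one of their subset sums, translated by $-(\ell_1,\dots,\ell_r)$.

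List these vectors by increasing $a$ and deal them cyclically into $k$ piles. For each pile, the reflected binary code gives a polygonal path through all its subset sums. On this path, a vector followed by $i$ others in its pile is added or removed $2^i$ times.

For a vector with exponent $a$ we have $i\le D(a)/k$, where $D(a)=\sum_\nu\max(n_\nu-a,0)$. Its contribution to the length of the path is thus at most $\varepsilon2^{a+D(a)/k}$. The function $a+D(a)/k$ is convex, so on $[0,\max n_\nu]$ it is largest at an endpoint. Since $2^{n_\nu}\le4\max(1,\ell_\nu/\varepsilon)$, each path has length at most (5.1).

Parametrize the paths $\gamma_1,\dots,\gamma_k$ by arc length, and keep them constant after they end. The required map is $u\mapsto\sum_i\gamma_i(u_i)-(\ell_1,\dots,\ell_r)$, followed by the coordinatewise projection onto $\Pi$. ∎

*Proof of Theorem 5.1.* For $\nu=1,\dots,r$, put $\alpha_\nu=p$ in case a) and $\alpha_\nu=\max(\nu,2)$ in case b). In both cases

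$$\sum_{\nu=1}^r\max(0,1-\alpha_\nu\vartheta)=k. \tag{5.2}$$

In case b) this holds because $\alpha_\nu\vartheta\le1$ for $\nu\le m$, $\alpha_\nu\vartheta\ge1$ for $m<\nu\le r$, and $\alpha_1+\dots+\alpha_m=1+m(m+1)/2$. Each term of (5.2) is less than $1$, so at least $k+1$ terms are positive.

For large $j$ put

$$t_j=e^{-\vartheta j},\qquad \varepsilon_j=j^{4k+1}e^{-j},\qquad \ell_{j,\nu}=jt_j^{\alpha_\nu},\qquad \ell_j=\max_\nu\ell_{j,\nu}.$$

By (5.2),

$$\prod_\nu\max(1,\ell_{j,\nu}/\varepsilon_j)\le j^{-4k(k+1)}e^{kj}.$$

Hence Lemma 5.1, applied to $\varepsilon_j$ and the box $\Pi_j$ with half-sides $\ell_{j,\nu}$, requires a cube of side at most $cj^{-2}$.

Choose such cubes $Q_{j,a}\subset U$, for $j\ge j_0$ and $a=0,\dots,r$, with pairwise disjoint $j^{-2}$-neighbourhoods. This is possible for large $j_0$. Let $z^{j,a}:Q_{j,a}\to\Pi_j$ be the map of the lemma, extended to $U$ by composing it with the coordinatewise projection onto the cube. For $i=0,\dots,r$ define

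$$w_i^{j,a}(u)=\max\big(0,1-j^2\operatorname{dist}(u,Q_{j,a})\big)\Big(2^r\ell_j+\sum_{\nu=1}^i\binom i\nu z_\nu^{j,a}(u)\Big).$$

These functions take values in $[0,2^{r+1}\ell_j]$. They have a common Lipschitz constant, because $j^2\ell_j\to0$.

For an integer $i$ let $\Gamma_{j,i}=M\cap t_j\big(i+(r+1)\mathbf Z\big)$. Define

$$g(x,u)=x^2-\sum_{j\ge j_0}\sum_{a=0}^r\ \max_{0\le i\le r}\ \max\big(0,\ w_i^{j,a}(u)-j\operatorname{dist}(x,\Gamma_{j,a+i})\big).$$

The series converges uniformly, and at each $u$ at most one term is non-zero. So $g$ is continuous and satisfies (H).

Let $h$ be admissible and put $f(x)=x^2+h(x)$. This function has an interior minimizer $x^*$ on $M$. Let $j$ be large. We shall choose $a$ so that the numbers $\mu_i=\min_{\Gamma_{j,a+i}}f$, $i=0,\dots,r$, and their forward differences satisfy

$$\mu_0-f(x^*)\le\ell_j,\qquad |\Delta^\nu\mu_0|\le\ell_{j,\nu}\quad(\nu=1,\dots,r). \tag{5.3}$$

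In case a), each set $\Gamma_{j,i}$ has a point within $(r+1)t_j$ of $x^*$, and $f'(x^*)=0$ if $p>1$. Thus $0\le\mu_i-f(x^*)\le ct_j^p$, and any $a$ will do.

In case b), $f$ is strictly convex. The $r+1$ points of $M\cap t_j\mathbf Z$ with the smallest values of $f$ can be taken consecutive, and they lie within $(r+1)t_j$ of $x^*$. Each of them minimizes $f$ in its own residue class. Let $a$ be the residue of the first. Then $\mu_0-f(x^*)=O(t_j^2)$. Also $\Delta^\nu\mu_0=t_j^\nu f^{(\nu)}(\zeta_\nu)$ for some $\zeta_\nu$ within $(r+1)t_j$ of $x^*$. Since $f'(x^*)=0$, this is $O(t_j^{\alpha_\nu})$ for every $\nu$, and (5.3) follows.

By (5.3), there is $u\in Q_{j,a}$ with $|z_\nu^{j,a}(u)-\Delta^\nu\mu_0|\le\varepsilon_j$ for all $\nu$. Put $\mu=\mu_0-2^r\ell_j$, so that $\mu\le f(x^*)$. Newton's formula $\mu_i=\mu_0+\sum_{\nu=1}^i\binom i\nu\Delta^\nu\mu_0$ gives

$$|\mu_i-w_i^{j,a}(u)-\mu|\le2^r\varepsilon_j\qquad(i=0,\dots,r).$$

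Once $j$ exceeds the Lipschitz constant of $f$ on $M$, we have $f(x)+j\operatorname{dist}(x,\Gamma_{j,a+i})\ge\mu_i$ on $M$. Hence $g_u+h\ge\mu-2^r\varepsilon_j$ on $M$. On the other hand, at a point of $\Gamma_{j,a+i}$ where $f=\mu_i$, we have $g_u+h\le\mu+2^r\varepsilon_j$.

Thus $g_u+h$ has an $(r,t_j,2^{r+1}\varepsilon_j)$-tie. If $\theta>\vartheta$, then $t_j>2(2^{r+1}\varepsilon_j)^\theta$ for large $j$. No $r$ balls of radius $(2^{r+1}\varepsilon_j)^\theta$ can cover the points of this tie. ∎
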